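\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\e}{\varepsilon}

\title[Abnormal curves of finite type in dimension three]{Minimality of abnormal curves of finite type at an interior degeneracy point in dimension three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study abnormal curves of finite type in smooth sub-Riemannian manifolds of dimension 3 and rank 2. When the distribution is real-analytic, this class contains every regular $C^1$ abnormal curve. We attach three exponents to an interior point of such a curve, and we prove that they decide whether the curve is length-minimizing near that point, except in one equality case. An example shows that the exponents cannot decide that case. No homogeneity, symmetry or sign condition is assumed. Finally, among smooth curves of finite type we characterize, without exceptions, those that are length-minimizing near a given interior point for every metric.
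\end{abstract}

\maketitle

\section{Introduction}

A geodesic of a sub-Riemannian manifold is a normal or an abnormal curve (see \cite{ABB} for background). Short pieces of normal curves always minimize length. Abnormal curves obey no such rule, and deciding which of them minimize is at the core of the regularity problem for geodesics.

In rank 2, after Montgomery's example \cite{Mon}, it was proved in \cite{AS,LS} that an abnormal curve is locally minimizing for every metric as long as its lift does not annihilate all brackets of length three. A point where the lift does annihilate them is a \emph{degeneracy point}. Particular geodesics with degeneracy points were found in \cite{BMP,CJM,RSS,CLN}, and those of the last three papers are not smooth. Paddeu and Socionovo \cite{PS} considered the curve $(0,t,0)$ for the orthogonal frame
\begin{equation}\label{eq:PS}
X_1=\partial_1,\quad X_2=\partial_2+x_1^2x_2^b\partial_3,\qquad |X_1|^2=1,\quad |X_2|^2=1-\alpha(x_2)x_1x_2^a,
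\end{equation}
where $0\le\alpha\le1$. They proved that it is minimizing near $0$ if $b\le 2a$ is even, and that it is not if $\alpha\equiv1$ and $b>4a+4$.

The closest earlier result is due to Boarotto, Paddeu and Socionovo \cite[Theorem 1.2]{BPS}. They take an orthonormal frame $\partial_1$, $\partial_2+P(x_1,x_2)\partial_3$, where $\partial_1P$ is a quasi-homogeneous polynomial. They assume that the Legendre coefficient $c_\gamma\geq0$ does not vanish identically on the curved branches of the curve, and that the curve is strongly $C^1$-isolated, which includes a sign condition. They prove that local minimality is then equivalent to
\begin{equation}\label{eq:BPS}
t^4\kappa(t)^4\le Cc_\gamma(t),
\end{equation}
where $\kappa$ is the curvature. An appendix of \cite{BPS} treats some curves that are not $C^1$-isolated.

Here we give a criterion in dimension three that needs none of these assumptions. The distribution and the metric are smooth and may depend on all three coordinates. The curve is only required to be of finite type: it need not be smooth, and all its points may be degenerate. In this generality \eqref{eq:BPS} is neither necessary nor sufficient.

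\medskip

We now describe the setting. Let $(M,\D,g)$ be a smooth sub-Riemannian manifold of dimension 3 and rank 2, and let $\gamma$ be a $C^1$ horizontal curve with $\dot\gamma(0)\neq0$. In suitable coordinates centered at $\gamma(0)$, and after a reparametrization,
\[
\D=\operatorname{span}\{X_1,X_2\},\quad X_1=\partial_1,\quad X_2=\partial_2+\Psi\partial_3,\quad \gamma(y)=(\varphi(y),y,\zeta(y)),
\]
with $\Psi$ smooth and $\varphi'(0)=0$. We fix such coordinates. We say that $\gamma$ is \emph{minimizing at $0$} if $\gamma_\e:=\gamma|_{[-\e,\e]}$ is length-minimizing for some $\e>0$. Put
\[
\psi(x,y):=\Psi(\varphi(y)+x,y,\zeta(y))-\Psi(\gamma(y)).
\]
The curve is abnormal when $\partial_x\psi(0,y)\equiv0$. In that case $\partial_x^2\psi(0,y)$ is its Legendre coefficient, up to a nonvanishing factor. We call $\{y>0\}$ and $\{y<0\}$ the \emph{sides} $s=+$ and $s=-$. A function on one side has \emph{order} $p$ if it is asymptotic to $c|y|^p$ with $c\ne0$, and order $\infty$ if it is $O(|y|^p)$ for all $p$.

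An abnormal curve $\gamma$ is \emph{of finite type} if, on each side $s$ and near $0$:
\begin{itemize}
\item[(T1)] $\gamma$ is a smooth function of $|y|^{1/q}$, up to $y=0$, for some integer $q\geq1$;
\item[(T2)] there is $k_s\ge2$ such that $\partial_x^i\psi(0,y)\equiv0$ for $i<k_s$, while $\partial_x^{k_s}\psi(0,y)$ has finite order $b_s$.
\end{itemize}
Smooth abnormal curves whose Legendre coefficient has finite order are of finite type. If $\D$ and the coordinates are real-analytic, then every abnormal $\gamma$ as above is of finite type. Indeed, abnormal curves are semianalytic by \cite[Theorem 1.1]{BFPR}, which gives (T1). If (T2) failed, then $\psi$ would vanish on one side, and $\{x_3=\zeta(x_2)\}$ would contain an integral surface of $\D$. Abnormal geodesics of such distributions are $C^1$ by \cite[Theorem 1.2]{BFPR}, so no geodesic is left out in the analytic case.

The metric enters through one function. At the point $(\varphi(y)+x,y,\zeta(y)+z)$, set $T:=\varphi'(y)X_1+X_2$, $B(x,y,z):=|T|_g$ and $A(x,y,z):=g(X_1,T)/|T|_g$. The \emph{curvature} of $\gamma$ is
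\[
\kappa(y):=\partial_yA(0,y,0)-\partial_xB(0,y,0),\qquad y\neq0.
\]
If $X_1,X_2$ are orthonormal, this is the curvature of the graph of $\varphi$. For \eqref{eq:PS} it equals $\frac12\alpha(y)y^a$. By (T1), $\varphi'$ is smooth in $|y|^{1/q}$, so on the side $s$ the curvature has an order $a_s>-1$, which is rational or infinite. A side is \emph{curved} if the germ of $\kappa$ on it is not zero.

On each side $\psi$ has a formal expansion $\sum c_{ij}x^i|y|^j$. An \emph{arc} is the germ, on one side, of a graph $x=f(y)$, where $f$ is a nonzero convergent Puiseux series in $|y|$ with $|f(y)|\le|y|$. We attach to it the numbers
\[
\theta:=\operatorname{ord}f,\qquad n=n(\theta):=\min\{i\theta+j: c_{ij}\ne0\},\qquad v:=\operatorname{ord}\psi(f(y),y)\in[n,\infty].
\]
For $a>-1$ we define
\[
\mu_a(f):=\frac{\min\{v+1,\ n+\theta-a-1\}}{\theta+a+1}\qquad\text{if }\theta\ge a+2.
\]
The arc is \emph{negative} if $v<\infty$ and $\psi<0$ along it. In that case, for $-1<a\le\infty$, we define
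\[
\nu_a(f):=\frac{u}{(2\theta+n-u)^+}\in(1,\infty],\qquad u:=\max\Big\{v+1,\ \frac{\theta+n+v-a}2\Big\}.
\]
An arc on the side $s$ is a \emph{cut} if $a_s<\infty$, $\theta\ge a_s+2$ and $\kappa f>0$. For a cut we write $\mu(f):=\mu_{a_s}(f)$. For a negative arc we write $\nu(f):=\nu_{a_s}(f)$ if $\kappa f<0$, and $\nu(f):=\nu_\infty(f)$ otherwise. Our three exponents are
\begin{gather*}
k:=\min\{k_+,k_-\},\qquad \nu:=\inf\{\nu(f): f\text{ negative}\},\\
\mu:=\sup\big(\{\mu(f): f\text{ a cut}\}\cup\{k_s: s\text{ curved}\}\big),
\end{gather*}
with $\inf\emptyset=\infty$ and $\sup\emptyset=0$. Along a cut one can save length $h$, at the price of an error $h^{\mu(f)}$ in the third coordinate. By spending length $h$ one can remove an error $h^{\nu(f)}$ along a negative arc, or an error $h^{k+1}$ with a small loop.

Our main result says that no other deformation does better.

\begin{theorem}\label{thm:min}
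Let $\gamma$ be an abnormal curve of finite type. Assume that $\mu\le\min\{k+1,\nu\}$ and that no cut $f$ satisfies $\mu(f)=\nu$. Then, for small $\e>0$, the curve $\gamma_\e$ is the only length-minimizer between its end-points, up to reparametrization.
\end{theorem}

As in \cite{LS,PS}, the proof compares the integral of $|\psi|$ along a competitor with its excess of length. The additional ingredients are a confinement estimate that remains valid where $\psi$ vanishes or changes sign, and two pointwise inequalities obtained from the arcs by curve selection.

For the converse we fix the sign of $\psi$. If some side is curved, then after replacing $x_3$ by $-x_3$ if necessary we have:
\begin{equation}\label{eq:sign}
\text{there are arbitrarily small $y\ne0$ with $\psi(\sigma\kappa(y),y)>0$ for all small $\sigma>0$.}
\end{equation}

\begin{theorem}\label{thm:non}
Let $\gamma$ be an abnormal curve of finite type satisfying \eqref{eq:sign}. If $\mu>\min\{k+1,\nu\}$, then $\gamma$ is not minimizing at $0$.
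\end{theorem}

The proof uses the cut and correction method of \cite{LM,HL,PS}. The two theorems leave undecided only the case in which $\mu=\nu\le k+1$ and $\mu$ is attained by a cut. In particular, if $\psi\ge0$, then a curve of finite type is minimizing at $0$ if and only if $\mu\le k+1$.

We then determine which curves minimize for every metric, a question suggested by \cite{PS}. Here the answer has no exceptional case. If $\gamma$ is smooth and of finite type, we choose the coordinates so that $\gamma(y)=(0,y,0)$. Then $k_\pm=k$ and $b_\pm=b$. We write $\sum c_{ij}x^iy^j$ for the Taylor series of $\psi$, and we may assume $c_{kb}>0$. The number $\nu_\infty:=\inf\{\nu_\infty(f):f\text{ negative}\}$ does not depend on the metric.

\begin{theorem}\label{thm:all}
Let $\gamma$ be a smooth abnormal curve of finite type, normalized as above, and let $a\ge0$ be an integer. Then $\gamma$ is minimizing at $0$ for every smooth metric with $\kappa=O(|y|^a)$ if and only if
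\begin{equation}\label{eq:all}
\mu_a(f)\le k+1\quad\text{and}\quad\mu_a(f)<\nu_\infty\qquad\text{for every arc $f$ of order at least $a+2$.}
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:all}
Let $\gamma$ be a smooth abnormal curve, normalized as above, whose Legendre coefficient has finite order $b$. Then $\gamma$ is minimizing at $0$ for every smooth metric if and only if one of the following holds:
\begin{itemize}
\item $b=0$;
\item $b=2$ and $c_{30}=0$;
\item $b=4$, $c_{30}=c_{31}=0$ and $c_{32}^2\le4c_{24}c_{40}$.
\end{itemize}
\end{corollary}

The case $b=0$ is the one of \cite{AS,LS}. For $K\in\R$, let $g_{K,a}$ be a metric for which, near the origin, $X_1,X_2$ are orthogonal, $|X_1|=1$ and $|X_2|=1-Kx_1x_2^a$. The curve $(0,y,0)$ then has curvature $Ky^a$.

\begin{example}\label{ex}
Let $\gamma(y)=(0,y,0)$.
\begin{itemize}
\item[(i)] Let $\Psi=x_1^kx_2^b$ with $k\geq2$ and $b$ even, and take the metric in \eqref{eq:PS}. If $b\le(k+2)(a+1)$, then $\gamma_\e$ is minimizing for some $\e$ independent of $\alpha$. For $\alpha\equiv1$ this bound is also necessary. For $k=2$ it replaces the hypothesis $b\le2a$ of \cite{PS} by $b\le4a+4$, in agreement with \eqref{eq:BPS}.
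\item[(ii)] Let $\Psi=x_1^2(x_1-x_2^8)^2$. Then $\gamma$ is minimizing at $0$ for $g_{-1,2}$, although \eqref{eq:BPS} fails, and it is not for $g_{1,2}$. So $\psi$ and $|\kappa|$ do not determine the answer, even when $\psi\geq0$.
\item[(iii)] Let $\Psi=x_1^2x_2^2+x_1^3$, and take $g_{K,0}$ with $K<0$. Then \eqref{eq:BPS} holds and $\mu=\nu=7/3$. The curve is minimizing at $0$ if $|K|$ is small, and it is not if $|K|$ is large. So the exponents cannot decide the exceptional case.
\end{itemize}
\end{example}

The paper is organized as follows. Section 2 contains the pointwise estimates on $\psi$ and the formulas for the length and the end-point of a competitor. Theorems \ref{thm:min} and \ref{thm:non} are proved in Sections 3 and 4. In Section 5 we prove Theorem \ref{thm:all} and Corollary \ref{cor:all}, and we verify Example \ref{ex}.

\section{Preliminaries}

From now on $\gamma$ is of finite type, and statements about points $(x,y)$ refer to a small neighborhood of the origin. The letters $C,c$ denote positive constants that do not depend on the point or on the competitor. We write $F\asymp F'$ if $cF\le F'\le CF$, and $F^\pm:=\max\{\pm F,0\}$.

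We first describe $\psi$ on the cone $\mathcal C:=\{|x|\le|y|\}$. On the side $s$, put
\[
\mathcal M:=\{(i,j): c_{ij}\ne0,\ i+j\le k_s+b_s\},\qquad N(x,y):=\sum_{(i,j)\in\mathcal M}|x|^i|y|^j.
\]
The set $\mathcal M$ is finite, it contains $(k_s,b_s)$, and its elements have $i\ge k_s$. For $\theta\ge1$, the minimum defining $n(\theta)$ is attained in $\mathcal M$. The function $N$ is nondecreasing in $|x|$ and $|y|$, and it changes by a bounded factor when they are doubled.

Taylor's formula for $\psi/x^{k_s}$, in the variables $x$ and $|y|^{1/q}$, gives
\begin{equation}\label{eq:box}
|\psi(x,y)|\le CN(h,s\rho)\qquad\text{if }|x|\le h\le\rho,\quad 0\le sy\le\rho.
\end{equation}
It also gives $\psi=\sum_{\mathcal M}c_{ij}x^i|y|^j+o(N)$ on $\mathcal C$. More precisely, for every $l$ there is a finite partial sum $\psi_l$ of the expansion with
\begin{equation}\label{eq:taylor}
|\psi-\psi_l|\le C_l|y|^lN\qquad\text{on }\mathcal C.
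\end{equation}

Let $\Theta$ be the finite set of those $\theta\ge1$ for which $i\theta+j$ takes the same value at two elements of $\mathcal M$. For $\theta\in\Theta$, put
\[
H_\theta(\Lambda):=\{sy>0,\ \Lambda^{-1}|y|^\theta<|x|<\Lambda|y|^\theta\}.
\]
At a point of $\mathcal C\setminus\{x=0\}$ outside these sets, one monomial of $N$ is at least $\Lambda$ times each of the others. We fix a large $\Lambda$ and call the sets $H_\theta(\Lambda)$ \emph{horns}. The components of the rest of $\mathcal C\setminus\{x=0\}$ are the \emph{sectors}, and those adjacent to $\{x=0\}$ are \emph{inner}. There are finitely many horns and sectors, and they have the following properties.
\begin{itemize}
\item In a sector, $\psi$ has constant sign and $|\psi|\asymp N\asymp|x|^i|y|^j$ for one $(i,j)\in\mathcal M$. Hence its arcs have $v=n$. In an inner sector, $(i,j)=(k_s,b_s)$.
\item In the horn $H_\theta(\Lambda)$ we have $|x|\asymp|y|^\theta$ and $N\asymp|y|^{n(\theta)}$.
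\end{itemize}

We use two facts from semialgebraic geometry, see \cite{BCR}. A bounded semialgebraic function of $y>0$ is a convergent Puiseux series near $0$. A point in the closure of a semialgebraic set is the limit of a continuous semialgebraic curve in that set (curve selection).

\begin{lemma}\label{lem:nu}
The number $\nu$ is rational or infinite. If $\psi<0$ in an inner sector on the side $s$, then $\nu<k_s$. If $\psi>0$ in all inner sectors and $\nu<\infty$, then $\nu$ is attained by a negative arc. The same statements hold for $\nu_\infty$.
\end{lemma}

\begin{proof}
Every arc lies in one quadrant, and in one sector or horn. The orders of the arcs in a sector are the rational numbers of a closed interval with rational ends, which is a half-line exactly for inner sectors. If $\psi<0$ in the sector, then $\nu(f)$ is a continuous, piecewise fractional linear function of $\theta$ with rational coefficients. Its infimum is therefore attained, or it is the limit as $\theta\to\infty$ in an inner sector. That limit is $k_s/2$ or $(2k_s+1)/3$, and both are less than $k_s$.

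Now consider the part of a horn in one quadrant, and suppose that it contains a negative arc $f_0$. There $\theta$ and $n$ are fixed, and $\nu(f)$ is a nondecreasing function of $v$. Take $l>v(f_0)$. Let $f_1(y)$ be the smallest minimum point of $\psi_l(\cdot,y)$ on the closure of this part, intersected with $\mathcal C$. Then $f_1$ is semialgebraic, so it is an arc. By \eqref{eq:taylor}, $\psi(f_1,y)\le\psi(f,y)+O(|y|^l)$ for every arc $f$ in this part. Hence $f_1$ is negative and has the least $v$. The same proof applies to $\nu_\infty$.
\end{proof}

\begin{lemma}\label{lem:point}
Let $m>1$ be rational.
\begin{itemize}
\item[(i)] If $m\le\nu$, then on $\mathcal C$ we have
\begin{equation}\label{eq:P1}
|y|\psi^-\le C(x^2N)^{\frac m{m+1}}+C|y|(\kappa x)^-(x^2N)^{\frac{m-1}{m+1}}.
\end{equation}
\item[(ii)] Let $Q$ be an open quadrant, let $a>-1$ be rational, and let $R\ge1$. Assume that $\mu_a(f)\le m$ for all arcs in $Q$ of order at least $a+2$. Put $G:=|x||y|^{a+1}$ and $Q_R:=Q\cap\{|x|\le R|y|^{a+2}\}$. Then there is $\lambda>0$ such that, on $Q_R$ near the origin,
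\begin{equation}\label{eq:P2}
G^m\le\lambda\big(|y||\psi|+x^2N/G\big),\qquad G^m\le\lambda|y|N.
\end{equation}
If $\mu_a(f)<m$ for all these arcs, then every $\lambda>0$ works, in a neighborhood depending on $\lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
On $Q_R$ we have $x^2/G\le R|y|$. So the second inequality in \eqref{eq:P2} follows from the first, with $\lambda$ multiplied by a constant. In \eqref{eq:P1} we may replace $\kappa$ by its leading term, or by $0$ if $a_s=\infty$.

For $x\neq0$, let $F$ be the quotient of the left side by the right side, without the constants. In (i), a negative arc has $\nu(f)\ge m$ if and only if $u\ge\frac m{m+1}(2\theta+n)$. This means that
\[
v+1\ge\tfrac m{m+1}(2\theta+n),\quad\text{or}\quad \kappa f<0\ \text{ and }\ v+1\ge\theta+a_s+1+\tfrac{m-1}{m+1}(2\theta+n).
\]
Thus $F$ is bounded along every arc. In (ii), the order of $F$ along an arc in $Q_R$ is $(m-\mu_a(f))(\theta+a+1)$. Thus $F$ is bounded along every such arc, and it tends to $0$ in the strict case.

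Let $F_l$ be obtained from $F$ by replacing $\psi$ with $\psi_l$. In the sectors, $\psi_l/\psi\to1$. In the horns, $x^2N$ and $G$ are comparable to fixed powers of $|y|$. So, for large $l$, we have $1+F_l\asymp1+F$ in (i) and $F_l\asymp F$ in (ii). The function $F_l$ is semialgebraic. By curve selection for the graph of $1/(1+F_l)$, its upper limit at the origin is its limit along some arc. The lemma follows.
\end{proof}

We now turn to competitors. A \emph{path} is a plane curve $(x,y):[0,\tau]\to\R^2$ from $(0,-\e)$ to $(0,\e)$, parametrized by Euclidean arc-length, with $\tau>2\e$. We always assume that $\tau$ is small, and we put
\[
e:=\tau-2\e=\int_0^\tau(1-\dot y)\,dt,\qquad r:=\int_0^\tau|\psi(x,y)|\,dt.
\]
Since $\dot x^2\le2(1-\dot y)$, we have
\begin{equation}\label{eq:basic}
\int_0^\tau\dot x^2dt\le2e,\qquad y(t')-y(t)\ge t'-t-e\quad\text{for }t\le t'.
\end{equation}
The \emph{lift} of the path is the horizontal curve $\omega=(\varphi(y)+x,y,\zeta(y)+z)$ with $z(0)=0$. It has the same end-points as $\gamma_\e$ if and only if $z(\tau)=0$. We have $\dot z=\dot y\,(\psi(x,y)+pz)$ with $p=p(t)$ bounded. Hence $|z|\le2r$ and
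\begin{equation}\label{eq:end}
z(\tau)=\int_0^\tau w\,\psi(x,y)\,\dot y\,dt,\qquad w(t):=\exp\int_t^\tau p\dot y\in[\tfrac12,2].
\end{equation}

Let $\bar y(t):=\max_{[0,t]}y$ and $d\bar y:=\dot{\bar y}\,dt$. Then $0\le\dot{\bar y}\le1$, $\int(1-\dot{\bar y})\,dt\le e$, and $\dot{\bar y}=0$ where $\bar y\ne y$. In particular, $\int\Phi(y)\,d\bar y\le\int_{-\tau}^{\tau}\Phi(y)\,dy$ for every Borel function $\Phi\ge0$. A similar reduction to the monotone part of a competitor, and the Euclidean form of the next lemma, appear in \cite[Section 3]{BPS}.

\begin{lemma}\label{lem:length}
There is $c_0\in(0,1)$ such that, for small $\tau$,
\[
c_0e\le L(\omega)-L(\gamma_\e)+I\le c_0^{-1}e,\qquad\text{where } I:=\int\kappa(y)\,x\,d\bar y.
\]
If $X_1,X_2$ are orthonormal at the origin, one can take $c_0=\frac12$.
\end{lemma}

\begin{proof}
We have $\dot\omega=\dot xX_1+\dot yT$. Therefore $|\dot\omega|_g-(A\dot x+B\dot y)=|\dot\omega|_g(1-\cos\vartheta)$, where $\vartheta$ is the $g$-angle between $\dot\omega$ and $T$. This quantity is comparable to its Euclidean counterpart $1-\dot y$. In the orthonormal case their ratio tends to $1$ uniformly as $\tau\to0$. So it is enough to prove that
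\[
\int_0^\tau(A\dot x+B\dot y)\,dt=L(\gamma_\e)-I+o(e)\qquad\text{as }\tau\to0.
\]
Write $A=A(0,y,0)+O(|x|+|z|)$ and $B=B(0,y,0)+x\partial_xB(0,y,0)+O(x^2+|z|)$. By \eqref{eq:basic}, $|x|\le\int|\dot x|\le\sqrt{2e\tau}$, and hence $|z|\le2r\le C\tau^2e$. So the remainders contribute $O(\tau e)$. The term $B(0,y,0)\dot y$ contributes $L(\gamma_\e)$.

After an integration by parts, the other two terms give $\int\mathcal K(y)\dot x\,dt$, where $\mathcal K(y):=\int_0^y\kappa$. The set $\{y\ne\bar y\}$ has measure at most $e$, so replacing $y$ by $\bar y$ changes this integral by $o(e)$. Since $\bar y$ is monotone, $\mathcal K\circ\bar y$ is absolutely continuous, and $\int\mathcal K(\bar y)\dot x\,dt=-I$.
\end{proof}

\section{Proof of Theorem \ref{thm:min}}

For a path, put
\[
E:=e+\int(\kappa x)^-d\bar y.
\]
Then $E\to0$ as $\tau\to0$, and \eqref{eq:basic} holds with $E$ in place of $e$.

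Let $\e$ be small. A horizontal curve that joins the end-points of $\gamma_\e$ and is not longer than $\gamma_\e$ stays in the chart. Up to reparametrization, it is either $\gamma_\e$ or the lift of a path with $\tau\le C\e$. So, if the conclusion of Theorem \ref{thm:min} fails, Lemma \ref{lem:length} gives a sequence of paths with
\begin{equation}\label{eq:contra}
\tau\to0,\qquad z(\tau)=0,\qquad c_0E\le\int(\kappa x)^+d\bar y.
\end{equation}
We shall bound $r$ in terms of $E$, and deduce that the last integral is $o(E)$. We begin by locating the path. Choose $t_0$ with $y(t_0)=0$, and put $\rho:=x(t_0)^2/(16E)$. Note that $\rho\le\tau$.

\begin{lemma}\label{lem:conf}
The points of a path have the following properties.
\begin{itemize}
\item[(i)] $x^2\le40E\max\{|y|,\rho,E\}$.
\item[(ii)] If $|y|\ge2E$ and $|x|\le|y|/2$, then $N(x,y)\min\{|y|,x^2/E\}\le Cr$.
\item[(iii)] If $\rho\ge160E$, then $\rho N(\sqrt{E\rho},\pm\rho)\le Cr$, and $|\psi|\le Cr/\rho$ wherever $|y|\le\rho$.
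\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:basic},
\begin{equation}\label{eq:osc}
|x(t)-x(t_0)|^2\le2E|t-t_0|\le2E(|y(t)|+E),
\end{equation}
which gives (i).

In (ii) we may assume $x\ne0$. Suppose first that the point lies outside the larger horns $H_\theta(2\Lambda)$; in this case we do not use $|y|\geq2E$. During a time $c\min\{|y|,x^2/E\}$, the two coordinates change by at most $\sqrt{2c}\,|x|$ and $c|y|$. For small $c$, the path therefore stays in a sector, where $|\psi|\asymp N(x,y)$. It cannot end during this time, since it ends on $\{x=0\}$. This proves the estimate.

Suppose now that the point lies in $H_\theta(2\Lambda)$. Follow the path forward if $y>0$, and backward if $y<0$. By \eqref{eq:basic}, the points $(x',y')$ that we meet are on the same side and have $|y'|\ge|y|/2$. Since we reach $\{x=0\}$, one of them has $|x'|=(2\Lambda)^{-1}|y'|^\theta$. The first case applies to that point. As $|x'|\ge c|x|$ and $|y'|\ge|y|/2$, the estimate at $(x,y)$ follows.

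In (iii), \eqref{eq:osc} shows that $2\sqrt{E\rho}\le|x|\le6\sqrt{E\rho}\le\rho/2$ wherever $|y|\le\rho$. The end-points have $x=0$, so $\e>\rho$ and the path meets both lines $y=\pm\rho$. We apply (ii) there, and then \eqref{eq:box}.
\end{proof}

Put $\beta:=\sup\{|\partial_x^k\psi(x,y)|:|x|,|y|\le\tau\}$, so that $|\psi|\le\beta|x|^k$ along the path.

\begin{proposition}\label{prop:corr}
Let $m$ be rational, with $1<m\le\nu$. Every path with $z(\tau)=0$ satisfies $r\le C(\beta E^{k+1}+E^m)$.
\end{proposition}

\begin{proof}
By \eqref{eq:end}, $\int w|\psi|\,dt=\int w\psi(1-\dot y)\,dt+2\int w\psi^-dt$. Hence
\begin{equation}\label{eq:r}
r\le12E\max|\psi|+8\int\psi^-d\bar y,
\end{equation}
where the maximum is taken along the path. Let $R\ge80$ be a constant, to be chosen at the end. Only the constants written $C_R$ depend on it.

At a point with $|x|>RE$, Lemma \ref{lem:conf}(i) gives $\max\{|y|,\rho\}\ge R^2E/40\ge160E$. If $|y|\ge\rho$, then $x^2\le40E|y|\le y^2/4$, and part (ii) of the lemma gives $|\psi|\le Cr/(R^2E)$. If $|y|\le\rho$, part (iii) gives the same bound. At the other points $|\psi|\le\beta R^kE^k$. Thus
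\[
E\max|\psi|\le Cr/R^2+C_R\beta E^{k+1}.
\]

Next put $\rho_1:=\max\{\rho/R,160RE\}$, and consider the points with $|y|\le\rho_1$. If $\rho_1=\rho/R$, they satisfy $|\psi|\le Cr/\rho$ by Lemma \ref{lem:conf}(iii). Otherwise they satisfy $|x|\le80RE$ by Lemma \ref{lem:conf}(i). So they contribute at most $Cr/R+C_R\beta E^{k+1}$ to the integral in \eqref{eq:r}.

At the points with $|y|\ge\rho_1$, Lemma \ref{lem:conf} gives
\begin{equation}\label{eq:outer}
x^2\le40RE|y|\le y^2/4,\qquad x^2N\le C_REr.
\end{equation}
Those at which the second term on the right of \eqref{eq:P1} is the larger one contribute at most $C_RE(Er)^{\frac{m-1}{m+1}}$, by the definition of $E$. The remaining ones satisfy
\begin{equation}\label{eq:first}
|y|\psi^-\le C(x^2N)^{\frac m{m+1}}.
\end{equation}

In a horn we have $x^2N\asymp|y|^p$ with $p=2\theta+n(\theta)$. So $\psi^-\le C|y|^{\frac{pm}{m+1}-1}$ and $|y|^p\le C_REr$. Integrating in $y$, we find a contribution of at most $C_R(Er)^{\frac m{m+1}}$.

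In a sector where $-\psi\asymp|x|^i|y|^j$, put $\xi:=x^2/|y|\le40RE$ and $p:=j+1+i/2$. Then \eqref{eq:first} reads $\xi^{i/2}|y|^p\le C\xi^m$. It follows that $E^{i/2}|y|^p\le C_RE^m$: for $i/2\le m$ we use $\xi\le40RE$, and for $i/2>m$ the inequality is trivial. Since $\psi^-\le C_RE^{i/2}|y|^{p-1}$, the sector contributes at most $C_RE^m$.

Altogether,
\[
r\le\frac CRr+C_R\Big(\beta E^{k+1}+E^m+(E^m)^{\frac1{m+1}}r^{\frac m{m+1}}+(E^m)^{\frac2{m+1}}r^{\frac{m-1}{m+1}}\Big).
\]
We fix $R$ large and conclude with Young's inequality.
\end{proof}

For an open quadrant $Q$ and a rational $a>-1$, put
\[
J=J_{Q,a}:=\int_{\{(x,y)\in Q\}}|x||y|^a\,d\bar y.
\]

\begin{proposition}\label{prop:gain}
Let $m>1$ be rational. Assume that $\mu_a(f)\le m$ for all arcs in $Q$ of order at least $a+2$. Assume also that, on the side of $Q$,
\begin{equation}\label{eq:NR}
n(\theta)+1\not\equiv m(\theta+a+1)\quad\text{on every nontrivial subinterval of }[a+2,\infty).
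\end{equation}
Then $J=O(E)$ along every sequence of paths with $\tau\to0$ and $r=O(E^m)$. If moreover $r=o(E^m)$, or if $\mu_a(f)<m$ for all the above arcs, then $J=o(E)$.
\end{proposition}

\begin{proof}
Fix $\eta\in(0,1)$ and $R:=7/\eta$. Let $G$ and $\lambda$ be as in Lemma \ref{lem:point}(ii), so that the integrand of $J$ is $G/|y|$. Choose $\delta>0$ such that eventually $r\le\delta E^m$, and put $\sigma:=(\lambda\delta)^{1/m}E$. Then $\lambda r\le\sigma^m$. We claim that
\begin{equation}\label{eq:claim}
J\le C\eta E+C_\eta\sigma+o(E),
\end{equation}
where $C$ and $C_\eta$ do not depend on $\lambda,\delta$, and $C$ does not depend on $\eta$. This proves the proposition, because in the last two cases $\lambda\delta$ can be taken arbitrarily small once $\eta$ is fixed.

Define $y_0$ by $y_0^{2a+3}=\eta^2E$, and put $y_1:=\max\{y_0,\rho\}$. Since $2a+3>1$, eventually $y_0\ge160E$. By Lemma \ref{lem:conf}(i), the points with $|y|\le y_1$ contribute at most $C\sqrt{Ey_1}\,y_1^{a+1}$ to $J$. If $y_1=y_0$, this equals $C\eta E$. If $y_1=\rho$, it equals $CG$, evaluated at the point of $Q$ with $|x|=\sqrt{E\rho}$ and $|y|=\rho$. That point lies in $Q_R$. So \eqref{eq:P2} and Lemma \ref{lem:conf}(iii) give $G^m\le C\lambda r\le C\sigma^m$ there.

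By Lemma \ref{lem:conf}, the points of the path in $Q$ with $|y|\ge y_1$ satisfy $x^2\le40E|y|$ and $x^2N\le CEr$. In particular they lie in $Q_R$.

Consider first those in a horn. Put $G_0:=\max\{\sigma,(C_1E\sigma^m)^{\frac1{m+1}}\}$, with $C_1$ large. Where $G\ge G_0$ we have $\lambda x^2N/G\le G^m/2$, and so $G^m\le2\lambda|y||\psi|$ by \eqref{eq:P2}. Hence $G/|y|\le2\lambda\sigma^{1-m}|\psi|$, and these points contribute at most $2\sigma$. Since $G\asymp|y|^{\theta+a+1}$ in the horn, the points with $G\le G_0$ contribute at most $CG_0\le\eta E+C_\eta\sigma$.

It remains to consider the sectors. Let $V$ be the set of those $(i,j)\in\mathcal M$ for which $n(\theta)=i\theta+j$ on a nontrivial subinterval of $[a+2,\infty)$. Put $d=d_{ij}:=j+1-i(a+1)$, so that $|x|^i|y|^{j+1}=G^i|y|^d$. Writing $|x|=R|y|^\theta$ with $\theta\geq a+2$, we see that
\begin{equation}\label{eq:V}
\sum_VG^i|y|^d\le|y|N\le C_\eta\sum_VG^i|y|^d\qquad\text{on }Q_R.
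\end{equation}

Suppose that $d=0$ for some $(i,j)\in V$. Then $n(\theta)+1=i(\theta+a+1)$ on an interval. Arcs whose order is in this interval and not in $\Theta$ have $\mu_a(f)=i$. Hence $i\le m$, and $i<m$ by \eqref{eq:NR}. In the sectors $G^i/|y|\le C|\psi|$. By H\"older's inequality for the measure $d\bar y/|y|$, they contribute at most $Cr^{1/i}|\log y_0|=o(E)$.

Suppose finally that $d\ne0$ on $V$, and put $W:=\lambda\sigma^{1-m}$. The points of the sectors with $G\le W|y|N$ contribute at most $CWr\le C\sigma$. By \eqref{eq:V}, the others satisfy
\[
G\le\Phi(y):=\min\Big\{R|y|^{2a+3},\ \min_V\,(W|y|^d)^{-\frac1{i-1}}\Big\}.
\]
For each small $y$ on the side of $Q$, consider the point of $Q_R$ at height $y$ where $G=\Phi(y)$. There \eqref{eq:V} gives $W|y|N\le C_\eta G$, and then \eqref{eq:P2} gives $G^m\le C_\eta\sigma^{m-1}G$. Hence $\Phi\le C_\eta\sigma$. The function $\Phi$ is the minimum of finitely many multiples of fixed nonzero powers of $|y|$. Integrating each piece, we get $\int\Phi\,dy/|y|\le C\sup\Phi\le C_\eta\sigma$. This proves \eqref{eq:claim}.
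\end{proof}

\begin{proposition}\label{prop:main}
Let $Q$ be a quadrant on the side $s$, and let $a$ be rational with $-1<a\le a_s$. Assume that $\mu_a(f)\le k+1$ and $\mu_a(f)<\nu$ for all arcs in $Q$ of order at least $a+2$. Then $J_{Q,a}=o(E)$ along every sequence of paths with $\tau\to0$ and $z(\tau)=0$.
\end{proposition}

\begin{proof}
Put $m:=\min\{k+1,\nu\}$, which is rational by Lemma \ref{lem:nu}. Since $\mu_a(f)\to k_s$ as $\theta\to\infty$, we have $m\ge2$. Proposition \ref{prop:corr} gives $r=O(E^m)$. If $\mu_a(f)<m$ for all the arcs in the statement, then \eqref{eq:NR} holds, and Proposition \ref{prop:gain} applies.

Otherwise $\mu_a(f)=m=k+1<\nu$ for some $f$. Then $\partial_x^k\psi(0,0)=0$. Indeed, if this derivative were not zero, all arcs would have $v=n=k\theta$, and $\mu_a(f)=(k\theta+1)/(\theta+a+1)<k+1$. So $\beta\to0$. Proposition \ref{prop:corr}, with a rational exponent between $k+1$ and $\nu$, now gives $r=o(E^m)$.

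It remains to check \eqref{eq:NR}. Since $\nu>k$, Lemma \ref{lem:nu} shows that $k$ is even. If \eqref{eq:NR} failed, the dominant monomial for $\theta$ in some interval would contain the odd power $x^{k+1}$. So there would be a negative arc $f'$ on the side $s$ with $\theta>a+2$, $v=n$ and $n+1=m(\theta+a+1)$. With $t:=(\theta-a)/2>1$, we would get
\[
\nu\le\nu(f')\le\nu_a(f')=\frac{n+t}{\theta+a+t}<\frac{n+1}{\theta+a+1}=m,
\]
a contradiction. Hence Proposition \ref{prop:gain} applies again.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:min}]
Suppose that a sequence as in \eqref{eq:contra} exists. A side that is not curved does not contribute to $\int(\kappa x)^+d\bar y$.

A side with $a_s<\infty$ contributes at most $CJ_{Q,a_s}$, where $Q$ is its quadrant with $\kappa x>0$. The arcs in $Q$ of order at least $a_s+2$ are cuts, so Proposition \ref{prop:main} applies.

On a curved side with $a_s=\infty$, choose an integer $a$ so large that $k_s(a+1)>b_s+1$ and that all arcs of order at least $a+2$ lie in the inner sectors. For these arcs,
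\[
\mu_a(f)=\frac{k_s\theta+b_s+1}{\theta+a+1}<k_s\le\mu.
\]
So Proposition \ref{prop:main} applies to both quadrants of this side, on which $|\kappa|\le C|y|^a$.

We conclude that $\int(\kappa x)^+d\bar y=o(E)$, which contradicts \eqref{eq:contra}.
\end{proof}

\section{Proof of Theorem \ref{thm:non}}

Fix a small $\e$. We modify the segment from $(0,-\e)$ to $(0,\e)$ by three detours, over disjoint ranges of $y$. The quantities $e$, $I$ and $\int w\psi\,dy$ are then sums over the detours. Our estimates hold for every weight $w$ with values in $[\frac12,2]$. We call $c_0^{-1}e-I$ the \emph{cost} of a detour. By Lemma \ref{lem:length}, the lift is shorter than $\gamma_\e$ if the total cost is negative.

Given an arc $f$ and small numbers $0<\ell\le\ell'\le\rho$, the \emph{detour along $f$} is the graph $x=\chi(|y|)f(y)$. Here $\chi$ is continuous, equals $1$ on $[2\rho,2\rho+\ell']$, is linear on the two adjacent intervals of length $\ell$, and vanishes elsewhere. The detour lies in $\{\rho\le|y|\le4\rho\}$, and
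\begin{equation}\label{eq:detour}
e\le C\frac{\rho^{2\theta}}\ell,\qquad\int_{\{\chi<1\}}|\psi|\,dy\le C\ell\rho^n,\qquad\int_{\{\chi=1\}}|\psi|\,dy\asymp\ell'\rho^v.
\end{equation}
If $v=\infty$, the last integral is smaller than any power of $\rho$. A \emph{bump} of size $\sigma$ is a graph $x=\sigma\chi_0(y)\kappa(y)$, where $\chi_0\ge0$ is a fixed nonzero smooth function, compactly supported where $y\ne0$ and $\kappa\ne0$. Its cost is at most $C\sigma^2-c\sigma$.

\begin{lemma}\label{lem:cut}
Let $\mu_1=\mu(f)$ for a cut $f$, or $\mu_1=k_s$ for a curved side $s$. For every small $h>0$ there is a detour with cost at most $-ch$ and with $\int|\psi|\,dy\le Ch^{\mu_1}$.
\end{lemma}

\begin{proof}
For $k_s$, take a bump of size $h$ on the side $s$. For a cut, put $a:=a_s$, define $\rho$ by $h=\rho^{\theta+a+1}$, and take the detour along $f$ with $\ell'=\rho$. Then $I\ge ch$. Let $C_1$ be a large constant.

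If $\theta>a+2$, take $\ell=C_1\rho^{\theta-a-1}$. By \eqref{eq:detour}, $e\le Ch/C_1$, and the integral of $|\psi|$ is $O(\rho^{v+1}+\rho^{n+\theta-a-1})=O(h^{\mu(f)})$.

If $\theta=a+2$, take $\ell=\rho$ and replace $f$ by $f/C_1$. Then $I\ge ch/C_1$ and $e\le Ch/C_1^2$. The integral of $|\psi|$ is $O(\rho^{n+1})=O(h^{\mu(f)})$.
\end{proof}

\begin{lemma}\label{lem:correction}
Let $\nu_1=k+1$, or $\nu_1=\nu(f)<\infty$ for a negative arc $f$. For every small $Z>0$ there is a detour with cost at most $CZ^{1/\nu_1}$ and with $-CZ\le\int w\psi\,dy\le-Z$.
\end{lemma}

\begin{proof}
For $k+1$, fix a small $y_*\ne0$ on a side with $k_s=k$, and go once around the square $[0,\delta]\times[y_*,y_*+\delta]$. Only the edge $x=\delta$ contributes to $\int w\psi\,dy$. With the right orientation, $-\int w\psi\,dy\asymp\delta^{k+1}$. The cost is $O(\delta)$.

For a negative arc, let $u$ be the number in the definition of $\nu(f)$. Take the detour along $f$ with $\ell'=\rho^{u-v}$ and $\ell=c_1\rho^{u-n}$, where $c_1$ is small. By \eqref{eq:detour},
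\[
-\int w\psi\,dy\asymp\rho^u,\qquad e\le C\rho^{2\theta+n-u}=C\rho^{u/\nu(f)}.
\]
If $\kappa f>0$, then $I\ge0$. If $a_s=\infty$, then $|I|$ is smaller than any power of $\rho$. In the remaining case $2u\ge\theta+n+v-a_s$, so $|I|\le C\rho^{\theta+a_s+u-v}\le C\rho^{2\theta+n-u}$. Thus the cost is at most $C\rho^{u/\nu(f)}$, and we choose $\rho^u$ to be a suitable multiple of $Z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:non}]
By assumption, we can choose $\mu_1>\nu_1$ as in the two lemmas. For small $h$, we use the following detours:
\begin{itemize}
\item[i)] the detour of Lemma \ref{lem:cut};
\item[ii)] the detour of Lemma \ref{lem:correction}, with $Z$ a fixed multiple of $h^{\mu_1}$, so large that i) and ii) together give $\int w\psi\,dy\le0$;
\item[iii)] a bump of size $\sigma\in[0,\sigma_0]$, supported near a point given by \eqref{eq:sign}.
\end{itemize}
In iii), we choose the support and $\sigma_0$ independently of $h$, and so small that $\psi\ge c(\sigma\chi_0)^{k_s}$ along the bump and that its cost is nonpositive.

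The three ranges can be made disjoint. Bumps and squares are placed at distinct fixed positions, while detours along arcs shrink to the origin as $h\to0$. If two detours along arcs overlap, we multiply the scale $\rho$ of the second one by $17$, which only changes the constants.

The total cost is at most $-ch+Ch^{\mu_1/\nu_1}$, which is negative for small $h$. By \eqref{eq:end}, $z(\tau)\le0$ for $\sigma=0$. For $\sigma=\sigma_0$ and small $h$ we have $z(\tau)>0$. By continuity, $z(\tau)=0$ for some $\sigma$. The corresponding lift joins the end-points of $\gamma_\e$ and is shorter than $\gamma_\e$.
\end{proof}

\section{Proof of Theorem \ref{thm:all} and of Corollary \ref{cor:all}}

\begin{proof}[Proof of Theorem \ref{thm:all}]
Assume \eqref{eq:all}, and take a metric with $\kappa=O(|y|^a)$. Since $\nu\ge\nu_\infty$, Proposition \ref{prop:main} applies to all four quadrants. This excludes \eqref{eq:contra}.

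Conversely, assume that \eqref{eq:all} fails for an arc $f$. We find $K$ such that $\gamma$ is not minimizing at $0$ for $g_{K,a}$. If $k$ or $b$ is odd, then $\psi<0$ in an inner sector. For $K=1$, condition \eqref{eq:sign} holds, and $\nu<k\le\mu$ by Lemma \ref{lem:nu}. So Theorem \ref{thm:non} applies.

Let $k$ and $b$ be even. Then \eqref{eq:sign} holds for all $K\ne0$. If $\mu_a(f)>k+1$, we choose the sign of $K$ so that $f$ is a cut, and we apply Theorem \ref{thm:non}. Otherwise Lemma \ref{lem:nu} gives a negative arc $f'$, with numbers $\theta',n',v'$, such that $\mu_a(f)\ge\nu_\infty=\nu_\infty(f')$. If $\theta'+n'-v'\ge a+2$, then $\theta'\ge a+2$ and
\[
\mu_a(f')=\frac{v'+1}{\theta'+a+1}\ge\nu_\infty(f'),
\]
and in this case we replace $f$ by $f'$. We then choose the sign of $K$ so that $f$ is a cut.

We repeat the construction of Section 4, with $c_0=\frac12$. Along $f$ we take $h=\rho^{\theta+a+1}$, $\ell'=\rho$ and $\ell=\rho^{\theta-a-1}$. This detour has cost at most $(C-c|K|)h$, and $\int|\psi|\,dy\le Ch^{\nu_\infty}$. We correct the error along $f'$ as in Lemma \ref{lem:correction}, with $u=v'+1$. This second detour has $e\le Ch$. None of these constants depends on $K$.

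If $f'=f$, the second detour has $I\ge0$. Otherwise $\theta'+a+1>2\theta'+n'-v'-1$, and so it has $I=o(h)$ for fixed $K$. Hence, if $|K|$ is large, the total cost is negative for small $h$. The bump iii) completes the construction as before.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:all}]
Here $k=2$, and we use Theorem \ref{thm:all} with $a=0$. The three listed cases are together equivalent to
\begin{equation}\label{eq:list}
b\le4,\qquad n(2)=4+b,\qquad P(x,y):=\sum_{2i+j=4+b}c_{ij}x^iy^j\ge0\ \text{ on }\R^2.
\end{equation}

Assume \eqref{eq:all}. No arc with $\theta\ge2$ and $v=n$ is negative, since such an arc would have $\nu_\infty(f)=\frac{n+1}{2\theta-1}\le\frac{n+1}{\theta+1}=\mu_0(f)$. So, for $\theta$ slightly larger than $2$, we have $n(\theta)=i\theta+j$ with $i$ even. The inequality $i\theta+j+1\le3(\theta+1)$ forces $i=2$ and $j=b\le4$. Hence $n(2)=4+b$. The arcs $x=ty^2$, with $t\neq0$, then show that $P\ge0$.

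Assume \eqref{eq:list}. Then $\mu_0(f)=\frac{2\theta+b+1}{\theta+1}\le3$ for all arcs with $\theta\ge2$. If $b=0$, there are no negative arcs. If $b\in\{2,4\}$, then $\mu_0(f)\le\frac{b+5}3$, and every negative arc $f'$ has either $\theta<2$, or $\theta=2$ and $v>n$. The function $\frac{n(\theta)+1}{2\theta-1}$ is strictly decreasing, so $\nu_\infty(f')>\frac{b+5}3$ in both cases. By Lemma \ref{lem:nu}, $\nu_\infty>\frac{b+5}3$, and \eqref{eq:all} holds.
\end{proof}

\begin{proof}[Verification of Example \ref{ex}]
(i) There are no negative arcs, and $\mu_a(f)=\frac{k\theta+b+1}{\theta+a+1}$. This is at most $k+1$ for all $\theta\ge a+2$ if and only if $b\le(k+2)(a+1)$. Theorem \ref{thm:non} gives the necessity for $\alpha\equiv1$.

For the sufficiency, apply Proposition \ref{prop:main} to the metric with $\alpha\equiv0$, for which $E=e$. It shows that $\int|x||y|^ad\bar y=o(e)$ for paths with $z(\tau)=0$, a statement that does not involve $\alpha$. Moreover $|\kappa|\le|y|^a$. Lemma \ref{lem:length} is uniform in $\alpha$, because $A=0$ and its proof only differentiates $B$ in $x$ and $z$. So \eqref{eq:contra} is impossible, even if $\alpha$ varies along the sequence.

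(ii) Here $\psi\ge0$, $k=2$ and $n(\theta)=\min\{4\theta,2\theta+16\}$. For $K=-1$ the cuts lie in $\{x<0\}$, where $v=n$. So $\mu=\max_{\theta\ge4}\frac{n(\theta)+1}{\theta+3}=3$, and Theorem \ref{thm:min} applies. For $K=1$ the cut $x=y^8$ has $v=\infty$ and $\mu(f)=\frac{37}{11}>3$, and Theorem \ref{thm:non} applies.

(iii) For $\theta\ge2$ we have $n(\theta)=2\theta+2$ and $\mu_0(f)=\frac{2\theta+3}{\theta+1}\le\frac73$, with equality for $\theta=2$. Negative arcs lie in $\{x<0\}$ and have $\theta\le2$. Hence $\nu=\nu_\infty=\frac73$, and this value is attained by $f'=-2y^2$. The proof of Theorem \ref{thm:all}, with $f=f'$, shows that $\gamma$ is not minimizing at $0$ if $-K$ is large.

Finally, apply Propositions \ref{prop:corr} and \ref{prop:gain} to the metric $g_{0,0}$, with $m=\frac73$ and $a=0$. They give a constant $C_2$ such that $\int|x|\,d\bar y\le C_2e$ for all short paths with $z(\tau)=0$. By Lemma \ref{lem:length}, $\gamma$ is minimizing at $0$ for $g_{K,0}$ whenever $|K|C_2<\frac12$.
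\end{proof}

\end{document}
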